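# Distributed Circumnavigation with Fluctuating Utilities: A Logarithmic Law and Its Uniqueness among Symmetric Analytic Ratio Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In utility-based circumnavigation, $n$ robots circle a target and divide the circle according to their utilities. Existing convergence guarantees require the utilities to stop changing. This paper asks which control laws keep the formation intact when they never stop. We consider memoryless, analytic, mirror-symmetric laws in which a robot uses its two adjacent gaps and the desired ratio of these gaps. Under a logarithmic law, if the utilities stay in $[1,\kappa]$, the mean angular speed is exact, and gaps that start equal remain between constant multiples of $n^{-\kappa}$ and $n^{-1/\kappa}$. Under every other law of the class, suitable arbitrarily small periodic fluctuations change the mean angular speed ($n\ge5$, with $n$ odd for one of the two formation guidelines). If such a law is also homogeneous in the gaps, as the existing law is, suitable arbitrarily small fluctuations collapse every sufficiently large formation. They open a hole whose size does not tend to zero with $n$, and make other gaps exponentially small.

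## 1 Introduction

A team that entraps a target has to circle it at a prescribed speed, leave no large hole, and keep its members apart. In a heterogeneous team, the appropriate spacing depends on abilities that change during the mission.

Franchi, Stegagno and Oriolo [2] achieve equal spacing in 3D with collision avoidance. Wang, Xie and Cao [3] achieve any fixed spacing on a circle. Yao, Luo, Lu and Xiao [1] make the spacing dynamic: each robot has a *utility*, and a *formation guideline* converts utilities into desired gaps. They prove convergence while the utilities are constant, and show that the gaps remain positive across switches. To our knowledge, the accumulated effect of many switches on the speed and size of the gaps has not been studied.

Related effects are known for Markov chains. Periodic changes of rates can pump probability around a cycle, and the no-pumping theorems [4,5] give conditions that prevent this. Particular sequences of chains with nearly uniform invariant measures can produce very non-uniform distributions [6, Sect. 4.2], [7, Remark 1.10]. These results concern linear dynamics and do not classify nonlinear local laws.

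The contribution has two parts. First, we give a logarithmic law with exact mean speed and explicit polynomial gap bounds, for utilities that vary arbitrarily in $[1,\kappa]$. Second, we show that it is the only law with exact mean speed in the class of Definition 2, and the only homogeneous law in that class with polynomial gap bounds. In particular, the law of [1] has neither property.

The gap bounds use a three-point maximum principle, in the spirit of the multi-point arguments of Korevaar [8] and of Andrews and Clutterbuck [9]. The negative results use the idea that a closed cycle of shapes can produce net motion, familiar from Shapere and Wilczek [10].

Section 2 states the problem. Section 3 presents the law and proves the results. Section 4 works out an example, and Section 5 concludes.

## 2 Problem Formulation

As in [1,2], each of $n\ge3$ robots is a kinematic point whose radius, height and angle relative to the target are controlled separately. We keep the proportional laws of [1] for radius and height, and study the angles $\varphi_i$. Let $\omega^*$ be the desired angular speed, and put
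$$\theta_i=\varphi_i-\omega^*t,\qquad \theta_{i+n}=\theta_i+2\pi,\qquad \Delta_i=\theta_{i+1}-\theta_i .$$
The gaps $\Delta_i$ are initially positive, and any $n$ consecutive ones sum to $2\pi$.

Robot $i$ has utility $\mu_i>0$. Both formation guidelines of [1] prescribe the gaps $f_i=2\pi d_i/\sum_{j=1}^n d_j$, with weights
$$d_i=\mu_i+\mu_{i+1}\quad\text{(Guideline 1)},\qquad d_i=\mu_i\quad\text{(Guideline 2)}.$$

**Definition 1 (Schedule).** A *$\kappa$-schedule* is a piecewise continuous function $\mu:[0,\infty)\to[1,\kappa]^n$, with finitely many jumps in each bounded interval.

Under either guideline, a $\kappa$-schedule has $d_i/d_j\le\kappa$. Define the *pressure* of gap $i$ and the *imbalance* of robot $i$ by
$$P_i=\log(\Delta_i/d_i),\qquad r_i=P_i-P_{i-1}.$$
Robot $i$ can compute $r_i$ from its own and its neighbours' data. The desired spacing holds exactly when all $r_i$ vanish.

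**Definition 2 (Admissible Law).** A law
$$\dot\theta_i=F(\Delta_{i-1},\Delta_i,r_i)\tag{1}$$
is *admissible* if $F$ is real analytic on $(0,\infty)^2\times\mathbb R$ and

- (A1) $F(x,y,0)=0$ and $\partial_rF(x,y,0)>0$;
- (A2) $F(y,x,-r)=-F(x,y,r)$.

It is *homogeneous* if, for some $p\in\mathbb R$, $F(\lambda x,\lambda y,r)=\lambda^pF(x,y,r)$ for all $\lambda>0$.

The form (1) describes every law that depends only on the two gaps and their desired ratio $d_i/d_{i-1}$. Such a law is independent of the unit of utility, so utilities in any interval $[m,\kappa m]$ may be treated as a $\kappa$-schedule. Condition (A1) says that a robot corrects a small imbalance. Condition (A2) says that the correction favours neither direction.

The law of [1,3] is admissible and homogeneous with $p=1$:
$$\dot\theta_i=k\,\frac{d_{i-1}\Delta_i-d_i\Delta_{i-1}}{d_{i-1}+d_i},\qquad\text{that is,}\qquad F=k\,\frac{xy(e^r-1)}{xe^r+y}.\tag{2}$$

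The problem is to find the admissible laws that, under every $\kappa$-schedule, keep the mean speed equal to $\omega^*$ and keep both holes and near-collisions under control as $n$ grows.

## 3 Logarithmic Circumnavigation Control Algorithm

For a gain $k>0$, the *logarithmic law* is $F=kr$, or
$$\dot\varphi_i=\omega^*+k\log\frac{d_{i-1}\Delta_i}{d_i\Delta_{i-1}} .\tag{3}$$
It is admissible and homogeneous with $p=0$, and it needs the same information as (2).

**Notations.** We write $D^2\psi_j=\psi_{j+1}-2\psi_j+\psi_{j-1}$. For vectors, $|\cdot|$ is the maximum norm.

### 3.1 Guarantees under Arbitrary Schedules

**Theorem 1.** *Consider (3) with either guideline, any $\kappa$-schedule and any positive initial gaps. The solution exists for all $t\ge0$ and has the following properties.*

1. *The mean speed $\frac1n\sum_{i=1}^n\dot\varphi_i$ equals $\omega^*$.*
2. *For all $i$ and $t$,*
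$$\tfrac12\,n^{1-\kappa}\min_j\Delta_j(0)\ \le\ \Delta_i(t)\ \le\ 2\,n^{1-1/\kappa}\max_j\Delta_j(0).\tag{4}$$
3. *If the utilities are eventually constant, then $\Delta_i\to f_i$ and $\dot\varphi_i\to\omega^*$ exponentially.*

*Proof.* Property 1 follows from $\sum_{i=1}^n r_i=0$. We prove (4) on the maximal interval on which all gaps are positive. Global existence then follows.

*A three-point quantity.* For integers $a<b<c$, put $m=b-a$, $l=c-b$ and $L=m+l$. Let $h$ equal $1$ at $b$, vanish outside $(a,c)$, and be linear on $[a,b]$ and $[b,c]$. Set $U=\sum_jh(j)\Delta_j$. Then $\sum_jh(j)=L/2$, and $U=\Delta_b$ when $L=2$.

For any sequence $\psi$ on $\mathbb Z$, summation by parts gives
$$ml\sum_jh(j)D^2\psi_j=l\psi_a+m\psi_c-L\psi_b .$$
Choose $\psi$ with $D^2\psi=\Delta$, and let $S=mlU$. Since $\dot\Delta=kD^2P$,
$$S=l\psi_a+m\psi_c-L\psi_b,\qquad \dot S=k\,(lP_a+mP_c-LP_b).\tag{5}$$
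The first formula extends $S$ by zero to $m=0$ and to $l=0$. The second differences of $S$ in $a$, $c$ and $b$ are $l\Delta_a$, $m\Delta_c$ and $-L\Delta_b$ respectively.

*Upper bound.* Fix $0<\beta<1/\kappa$, and let
$$B=\max_j\Delta_j(0),\qquad g(L)=nB(L/n)^\beta .$$
We claim that $U<g(L)$ at all times, for all triples with $L\le n$. At $t=0$ this holds because $U\le BL/2$. For $L=n$ it always holds, because $U<2\pi\le nB$.

There are finitely many triples modulo $n$. If the claim fails, there is therefore a first time at which some triple has $U=g(L)$, and this triple has $L<n$. At that time $S-ml\,g(L)$ vanishes at the triple. It is nonpositive at the six triples obtained by moving one point by $\pm1$, so its three second differences are nonpositive.

The second difference in $b$ gives $\Delta_b\ge2g(L)/L$. The one in $a$ gives
$$\begin{aligned}\Delta_a&\le g(L+1)-g(L-1)+mD^2g(L)\\&\le2\big(g(L+1)-g(L)\big)\le\frac{2\beta g(L)}L\le\beta\Delta_b,\end{aligned}\tag{6}$$
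where we used $m\ge1$ and the concavity of $g$. Likewise $\Delta_c\le\beta\Delta_b$.

Hence $P_a-P_b$ and $P_c-P_b$ are at most $\log(\beta\kappa)<0$. By (5), the left time derivative of $S$ is negative. This is impossible when $U$ first reaches $g(L)$ from below, and the claim follows. Taking $L=2$ and letting $\beta\uparrow1/\kappa$ gives the upper bound.

*Lower bound.* Fix $\beta>\kappa$, and let
$$B=\min_j\Delta_j(0),\qquad g(L)=\tfrac12nB\,\big(L/(2n)\big)^\beta .$$
We claim that $U>g(L)$ for $L\le2n$. At $t=0$ we have $U\ge BL/2>g(L)$. For $L=2n$, we have $h\ge\frac12$ at $n$ consecutive integers including $b$, so $U>\pi\ge g(2n)$ at all times.

At a first contact, the three second differences are now nonnegative. As $g$ is convex, every inequality in (6) is reversed, and $\Delta_a,\Delta_c\ge\beta\Delta_b$. The left derivative of $S$ is then positive, again a contradiction. Take $L=2$ and let $\beta\downarrow\kappa$.

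*Convergence.* For constant utilities, $\dot P_i=k(r_{i+1}-r_i)/\Delta_i$. Thus $V=\sum_{i=1}^n r_i^2$ satisfies
$$\dot V=-2k\sum_{i=1}^n\frac{(r_{i+1}-r_i)^2}{\Delta_i}\le-\frac{4k}\pi\sin^2(\pi/n)\,V .$$
Here we used $\Delta_i\le2\pi$, $\sum r_i=0$ and the spectral gap $4\sin^2(\pi/n)$ of the cycle. All $r_i$ therefore decay exponentially, which gives property 3. ∎

*Remark 1.* Under the proportional radial law, all radii stay at least $\rho_{\min}$, the least of the desired radius and the initial radii. If $\delta$ is the lower bound in (4), any two robots stay at least $2\rho_{\min}\sin(\delta/2)$ apart. Robots of smaller diameter never collide.

The powers of $n$ in (4) cannot be removed. Under Guideline 2 and for $\kappa\le2$, both exponents are optimal up to an absolute factor.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Consider (3) with Guideline 2, $1<\kappa\le2$, $n\ge64$ and equal initial gaps. Some $\kappa$-schedule multiplies a gap by at least $n^{c(\kappa-1)}$, and another divides it by at least this factor.*

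*Proof.* Index the gaps by $-n/2<j\le n/2$. Let $K\ge1$ be the largest integer with $4^{K+2}\le n$, and put $N_q=4^{K+1-q}$ for $0\le q<K$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Define
$$\chi_q(j)=\chi(j/N_q),\qquad Y_q(j)=\frac{j^2}{2N_q^2}\chi_q(j).$$
Their second differences are $O(N_q^{-2})$ and vanish for $|j|>N_q$. For $|j|<N_q/2$ they equal $0$ and $N_q^{-2}$ respectively.

Let $\sigma$ be small, of either sign, and put $u_q=(2\pi/n)e^{\sigma q}$. Stage $q$ lasts $T_q=u_qN_q^2/k$. During it, prescribe the motion
$$\dot\theta_j=k(Q_j-Q_{j-1}),\qquad Q=\sigma\sum_{q'<q}\chi_{q'}+(e^\sigma-1)Y_q .$$

Fix $j$, and let $\ell$ be the number of $q$ with $|j|<N_q/2$. In each stage $q<\ell$, the gap $\Delta_j$ moves linearly from $u_q$ to $u_{q+1}$. If $\ell<K$, only $Y_\ell$ and $\chi_\ell$ change it afterwards. Their total effect is
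$$O(k|\sigma|N_\ell^{-2})\sum_{q\ge\ell}T_q=O(|\sigma|)\,u_\ell ,$$
because $T_{q+1}/T_q=e^\sigma/16$. So in stage $q$, both $\log(n\Delta_j/2\pi)$ and $Q_j$ equal $\sigma\min(q,\ell)+O(|\sigma|)$, with absolute constants.

The motion solves (3) for $\mu_j=\Delta_je^{-Q_j}$. These utilities form a $\kappa$-schedule when $|\sigma|$ is a small absolute multiple of $\log\kappa$. At the end, $\Delta_0=(2\pi/n)e^{\sigma K}$ with $K\ge\frac14\log_4n$. Keep the utilities constant thereafter. ∎

### 3.2 Loss of Speed under the Other Admissible Laws

As in the last proof, we prescribe a motion and solve for the utilities. By (A1), near any point $(x_0,x_0,0)$ there is an analytic function $H$ with
$$F(x,y,H(x,y,v))=v,\qquad H(x,y,0)=0 .$$
It gives the imbalance needed to move at speed $v$. By (A2), $H(y,x,-v)=-H(x,y,v)$.

Put $R(x,y)=1/\partial_rF(x,y,0)$, so that $\partial_vH(x,y,0)=R(x,y)$. By (A2), $R$ is symmetric. Consequently, on a neighbourhood of $(x_0,x_0)$,
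$$\partial_2R(x,y)+\partial_1R(y,x)\equiv0\quad\Longrightarrow\quad R\text{ is constant},\tag{7}$$
since the two terms are equal. Also, if $H=Rv$ with constant $R$ on an open set, then $F$ is logarithmic by analyticity.

An *$\varepsilon$-loop* is a continuous piecewise linear path $\gamma:[0,T]\to\mathbb R^N$ with $\gamma(0)=\gamma(T)=0$ and $|\gamma|,|\gamma'|<\varepsilon$. We use the following standard fact.

**Lemma 1.** *Let $G(\xi,v)$ be smooth for $|\xi|,|v|<\varepsilon$. If $\int G(\gamma,\gamma')=0$ for every $\varepsilon$-loop, then $G(\xi,v)=\nabla\Phi(\xi)\cdot v$ for a smooth function $\Phi$.*

*Proof.* Let $\Phi(\xi)$ be the integral of $G$ along a piecewise linear path from $0$ to $\xi$ obeying the same bounds. Two such paths can be closed by the same return path, so $\Phi$ is well defined. Appending a short segment shows that the derivative of $\Phi$ along $v$ is $G(\xi,v)$. These derivatives are smooth in $\xi$, which proves the claim. ∎

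**Theorem 2.** *Let $F$ be admissible and not logarithmic, and let $\kappa>1$. Let $n\ge5$, with $n$ odd if Guideline 1 is used. Then there are $T>0$, $\Theta\ne0$ and a $T$-periodic $\kappa$-schedule for which the solution starting from equal gaps satisfies*
$$\theta_i(t+T)=\theta_i(t)+\Theta\qquad\text{for all }i,t.$$
*Every robot thus has long-run angular speed $\omega^*+\Theta/T\neq\omega^*$.*

*Proof.* For small $\xi,v\in\mathbb R^n$, put $\Delta_i=2\pi/n+\xi_{i+1}-\xi_i$. The implicit function theorem gives a unique small $\zeta(\xi,v)$ with
$$\sum_{i=1}^nH(\Delta_{i-1},\Delta_i,v_i+\zeta)=0.\tag{8}$$
For an $\varepsilon$-loop $\gamma$, consider the motion
$$\theta_i(t)=2\pi i/n+\gamma_i(t)+\int_0^t\zeta(\gamma,\gamma').$$
By (8), there is an $n$-periodic sequence $P$ with $P_0=\log(2\pi/n)$ and $P_i-P_{i-1}=H(\Delta_{i-1},\Delta_i,\dot\theta_i)$. The motion solves (1) for the weights $d_i=\Delta_ie^{-P_i}=1+O(\varepsilon)$.

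Under Guideline 2, take $\mu=d$. Under Guideline 1, take
$$\mu_i=\tfrac12\sum_{j=0}^{n-1}(-1)^jd_{i+j}=\tfrac12+O(\varepsilon),$$
which satisfies $\mu_i+\mu_{i+1}=d_i$ because $n$ is odd. Fix $\varepsilon$ so small that these are $\kappa$-schedules. If some loop has $\int\zeta\ne0$, repeating it proves the theorem.

Otherwise Lemma 1 gives $\zeta=\nabla\Phi\cdot v$. Write $R_i=R(\Delta_{i-1},\Delta_i)$ and $Z=\sum_{i=1}^n R_i$. Differentiating (8) at $v=0$ gives $\partial_{\xi_i}\Phi=-R_i/Z$, so
$$\partial_{\xi_j}(R_i/Z)=\partial_{\xi_i}(R_j/Z).\tag{9}$$

For distinct non-adjacent $i,j$, this says $(\partial_{\xi_i}Z)/R_i=(\partial_{\xi_j}Z)/R_j$. Since $n\ge5$, both $i$ and $i+1$ are non-adjacent to $i+3$. Hence these ratios all agree. Rotation invariance gives $\sum_i\partial_{\xi_i}Z=0$, so they vanish and $Z$ is constant.

For $j=i+1$, equation (9) now reads
$$\partial_2R(\Delta_{i-1},\Delta_i)+\partial_1R(\Delta_i,\Delta_{i+1})=0 .$$
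Taking $\Delta_{i+1}=\Delta_{i-1}$ and using (7), we find that $R$ is locally constant.

It follows that $\sum_iH(\Delta_{i-1},\Delta_i,v_i)=0$ for all small $v$ with $\sum v_i=0$. Differentiate in the direction $(1,-1,0,\dots,0)$ at $v=(s,0,-s,0,\dots,0)$. This gives $\partial_vH(\Delta_0,\Delta_1,s)=R$. Thus $H=Rv$ on an open set, and $F$ is logarithmic, a contradiction. ∎

### 3.3 Collapse under the Other Homogeneous Admissible Laws

In this subsection $F$ is admissible, homogeneous of degree $p$, and not logarithmic. We use $H$ on a fixed neighbourhood of $(1,1,0)$ on which $\partial_vH$ lies between positive constants.

The aim is to build a pump from a bounded number of robots and connect many pumps in series. For $\xi,v\in\mathbb R^2$, let
$$G(\xi,v)=H(1+\xi_1,\,1+\xi_2-\xi_1,\,v_1)+H(1+\xi_2-\xi_1,\,1-\xi_2,\,v_2).$$
This is the pressure difference across two robots that move between fixed neighbours. Call $\int G(\gamma,\gamma')$ the *action* of a loop $\gamma$.

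**Lemma 2.** *For every small $\varepsilon>0$, there are two $\varepsilon$-loops in $\mathbb R^2$ of equal duration, with actions $A>0$ and $-A$.*

*Proof.* Replacing $(\gamma_1,\gamma_2)$ by $(-\gamma_2,-\gamma_1)$ reverses the sign of the action. It therefore suffices to find a loop with nonzero action.

If there is none, Lemma 1 gives $G=\nabla\Phi\cdot v$. Setting $v_2=0$ shows that $H(x,y,v)=R(x,y)v$ near $(1,1,0)$. Equality of the mixed derivatives of $\Phi$ at $\xi_2=-\xi_1$ gives the identity in (7) on a segment of the line $2x+y=3$ around $(1,1)$. Since $R$ is homogeneous, the identity extends to a neighbourhood of $(1,1)$. So $R$ is constant there and $F$ is logarithmic, a contradiction. ∎

**Lemma 3.** *For each $\kappa>1$, there are an integer $L_0$ and a number $\eta>0$, depending only on $F$ and $\kappa$, with the following property.*

*Divide the ring into cells of $L_0$ or $L_0+1$ consecutive robots. Let $\bar\theta(t)$, $t\ge0$, be a smooth motion in which the gap ahead of each robot of cell $q$ equals $\lambda_q(t)>0$. Suppose that*
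$$|\log(\lambda_q/\lambda_{q-1})|\le\eta,\qquad|\dot{\bar\theta}_i|\le\eta\lambda_q^p\quad\text{for }i\text{ in cell }q.\tag{10}$$
*Then, under either guideline, there is a $\kappa$-schedule whose solution from $\bar\theta(0)$ satisfies, for all $t$ and all $i$ in cell $q$,*
$$|\theta_i-\bar\theta_i|\le\tfrac14\lambda_q,\qquad\tfrac12\lambda_q\le\Delta_i\le\tfrac32\lambda_q .$$

*Proof. Step 1: decoupling the cells.* Fix a cell and number its robots $1,\dots,L$. Write $\lambda=\lambda_q$ and $s=\log(\lambda_q/\lambda_{q-1})$. A prime denotes differentiation in the local time $\tau=\int\lambda^{p-1}dt$.

We seek a motion $\theta_j=\bar\theta_j+\lambda\xi_j$ with $\xi_1=\xi_L=0$ and $|\xi|\le\frac14$. Setting $\xi_{L+1}=0$, the gaps divided by $\lambda$ are
$$x_0=e^{-s},\qquad x_j=1+\xi_{j+1}-\xi_j\quad(1\le j\le L).$$
Moreover $\lambda^{-p}\dot\theta_j=\xi_j'+\delta_j$, where $\delta_j=\lambda^{-p}(\dot{\bar\theta}_j+\dot\lambda\xi_j)$. By (10), $\delta_j$ is affine in $\xi_j$ with coefficients of size at most $2\eta$.

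By homogeneity, the motion solves (1) if we take
$$r_j=H(x_{j-1},x_j,\xi_j'+\delta_j),\qquad d_j=x_j\exp(s-r_1-\dots-r_j),$$
with $d_0=1$. We impose two conditions:
$$\sum_{j=1}^Lr_j=s,\qquad\sum_{j=1}^L(-1)^j(d_j-1)=0.\tag{11}$$

The first gives $d_L=1$, so the weights of adjacent cells match. Under Guideline 2 we take $\mu=d$. Under Guideline 1 we take
$$\mu_{j+1}=\tfrac12+\sum_{i=1}^j(-1)^{j-i}(d_i-1),\qquad0\le j\le L.\tag{12}$$
Then $\mu_j+\mu_{j+1}=d_j$, and the second condition gives $\mu_{L+1}=\mu_1=\frac12$. The utilities of adjacent cells therefore match as well.

It remains to solve (11) in each cell separately, for all time, while keeping $\xi$, the numbers $d_j-1$ and the sums in (12) small.

*Step 2: the pump.* We choose the parameters in this order: a small $\varepsilon$, the loops of Lemma 2, a large even integer $M$, and finally $\eta$. Put $L_0=M+8$ and
$$\xi=(0,\ \gamma_1,\ \gamma_2,\ 0,\ \underbrace{u,\dots,u}_{M},\ 0,\ -w,\ w,\ 0),$$
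with an extra final zero if $L=L_0+1$.

Local time is divided into rounds. In each round $\gamma$ traverses one loop. We use the loop of action $A$ if $u\ge0$ at the start of the round, and the other loop otherwise. Equations (11) will determine $u'$ and $w'$.

Suppose first that $s=0$ and $\delta=0$. Robots with a zero entry in the pattern above have $r_j=0$, and (A2) gives $r_{M+6}=-r_{M+7}$. The first equation of (11) becomes
$$G(\gamma,\gamma')+H(1+u,1,u')+(M-2)H(1,1,u')+H(1,1-u,u')=0 .$$
Its derivative in $u'$ is at least a constant times $M$. For large $M$, it thus has a unique small solution, with $u'=O(1/M)$. Taylor expansion gives, uniformly for $|u|\le2\varepsilon$,
$$u'=-\frac{G(\gamma,\gamma')}{M\,R(1,1)}+O(M^{-2}).$$

Choose $M$ so large that $u$ moves by less than $\varepsilon$ during a round, and its net change has sign strictly opposite to the action. A round started in $[0,\varepsilon]$ with action $A$, or in $[-\varepsilon,0]$ with action $-A$, then ends with $|u|<\varepsilon$.

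*Step 3: the alternating sum.* Keep $s=0$ and $\delta=0$. The constants in this step depend only on $F$. In particular, they do not depend on $M$.

We have $|r_2|+|r_3|=O(\varepsilon)$. The imbalances of the $M$ robots with offset $u$ all have the sign of $u'$, and they sum to $-G$. Hence $\sum_{j\le M+4}|r_j|=O(\varepsilon)$. At most five of $x_0,\dots,x_{M+4}$ differ from $1$, each by $O(\varepsilon)$. So $d_0,\dots,d_{M+4}$ has total variation $O(\varepsilon)$.

Since $d_0=1$, pairing consecutive terms gives
$$\Big|\sum_{j=1}^J(-1)^j(d_j-1)\Big|\le C_1\varepsilon\qquad(J\le M+4).$$
Denote the sum for $J=M+4$ by $-a$. It does not involve $w$ or $w'$. The remaining weights are
$$d_{M+5}=d_{M+7}=1-w,\qquad d_{M+6}=(1+2w)e^{r_{M+7}},\qquad d_j=1\quad(j\ge M+8),$$
where $r_{M+7}=H(1+2w,1-w,w')$. As $M$ is even, the second equation of (11) is solved by
$$w'=F\Big(1+2w,\ 1-w,\ \log\frac{1-2w+a}{1+2w}\Big).$$
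By (A1), for small $\varepsilon$ the right side has the sign of $a-4w$. It therefore points strictly inward at $w=\pm C_1\varepsilon$.

Thus a round started in the box
$$\mathcal B=\{|u|\le\varepsilon,\ |w|\le C_1\varepsilon\}$$
ends in its interior. Throughout the round, $\xi$, the numbers $d_j-1$ and the sums in (12) are bounded in size by $C_2\varepsilon$. We take $\varepsilon$ so small that
$$2C_2\varepsilon<\tfrac14,\qquad\frac{1+4C_2\varepsilon}{1-4C_2\varepsilon}\le\kappa .$$

*Step 4: restoring $s$ and $\delta$.* The rounds just described form a compact family. There are two loops, two cell lengths and, for each loop, a closed half of $\mathcal B$ of initial states. Along these rounds, the Jacobian of (11) in $(u',w')$ is triangular with positive diagonal.

On each linear piece of a loop, the implicit function theorem therefore gives $(u',w')$ as a smooth function of $(\tau,u,w,s,\delta)$. This holds near the family, for small $s$ and $\delta$. By Gronwall's inequality, restoring $s$ and $\delta$ changes $u,w,u',w'$ and all $d_j$ by $O(\eta)$ during one round.

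For small $\eta$, every round started in $\mathcal B$ consequently still ends in $\mathcal B$, and the bounds of Step 3 hold with $2C_2\varepsilon$. Start from $u=w=0$ and repeat. Only finitely many rounds occur in bounded time, so the resulting utilities form a $\kappa$-schedule. By uniqueness for (1), the constructed motion is its solution. The stated estimates follow from $|\xi|\le\frac14$. ∎

**Theorem 3.** *Let $F$ be admissible, homogeneous and not logarithmic, and let $\kappa>1$. There are $c,C,n_0>0$, depending only on $F$ and $\kappa$, with the following property. Under either guideline and for every $n\ge n_0$, there are a $\kappa$-schedule and a time $t_0$ such that the solution starting from equal gaps satisfies, for all $t\ge t_0$,*
$$\Delta_0(t)\ge c,\qquad\Delta_i(t)\le Ce^{-c|i|}\quad(|i|\le n/2).$$

*Proof.* Every $n\ge L_0^2$ can be divided into cells as in Lemma 3. Let cell $0$ begin with robot $0$, and let $|q|$ be the cyclic distance from cell $q$ to cell $0$. Define the reference motion by $\bar\theta_0=0$ and
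$$\lambda_q(t)=\Lambda(t)\,e^{-\alpha(t)|q|},$$
where $\Lambda$ makes the gaps sum to $2\pi$. Let $\alpha$ increase smoothly from $0$ to $\eta$ on $[0,t_0]$ and remain constant afterwards.

The first condition in (10) holds. For fixed $n$, the second holds if $\alpha$ increases slowly enough. For $t\ge t_0$, summing the geometric series gives
$$L_0\Lambda\le2\pi\le(L_0+1)\Lambda\coth(\eta/2).$$
Robot $i$, with $|i|\le n/2$, lies in a cell with $|q|\ge|i|/(L_0+1)-1$. Both estimates now follow from Lemma 3. ∎

*Remark 2.* In this collapsed formation, for any $0<\delta<\frac12$, all but $O(\log(1/\delta))$ robots lie on an arc of length $\delta$. Adding robots does not close the hole. Theorem 3 applies to (2), although that law preserves the order of the robots.

*Remark 3.* A $\kappa$-schedule can be approximated in $L^1$ on a bounded time interval by piecewise constant $\kappa$-schedules, and the solutions then converge uniformly. The motions of Theorems 2 and 3 therefore also occur, to any accuracy over any finite horizon, for the piecewise constant utilities of [1].

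## 4 Worked Example and Analysis

The loss of speed can be computed by hand for the law (2). While the weights are constant, (2) conserves $\sum_{i=1}^n w_i\theta_i$, where $w_i=1/d_{i-1}+1/d_i$.

Suppose that the weights switch and the formation then settles. Let $b_i$ be the resulting change of $\Delta_1+\dots+\Delta_{i-1}$. The mean of the $\theta_i$ changes by
$$\frac1n\sum_ib_i-\frac{\sum_iw_ib_i}{\sum_iw_i},\tag{13}$$
where $w$ is computed from the new weights.

Take four robots, Guideline 1, and the utility values $20$ and $1$ from the soccer-robot experiment of [1]. Start from equal utilities and equal gaps. Robots 2 and 3 weaken in turn, then recover in the same order. Table 1 evaluates (13) in the limit of long stages.

**Table 1.** One cycle of utilities under the law (2), with angles in degrees.

| Stage | Utilities | Settled gaps | Change of mean angle |
|---|---|---|---|
| 1 | 20, 1, 20, 20 | 61.97, 61.97, 118.03, 118.03 | 0 |
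| 2 | 20, 1, 1, 20 | 90, 8.57, 90, 171.43 | −10.73 |
| 3 | 20, 20, 1, 20 | 118.03, 61.97, 61.97, 118.03 | −6.34 |
| 4 | 20, 20, 20, 20 | 90, 90, 90, 90 | 0 |

The utilities and gaps return to their initial values, but each cycle leaves the team about $17^\circ$ further behind uniform rotation. This loss does not depend on the gain $k$. Under (3), the team settles to the same four spacings and loses nothing.

For a large team, take $n=1000$, $\kappa=1.1$ and equal initial gaps. By (4), the logarithmic law keeps every gap between $0.25$ and $3.75$ times its initial value, however the utilities vary in $[1,1.1]$.

## 5 Concluding Remarks and Future Work

Among admissible laws, and for the team sizes of Theorem 2, only the logarithmic law keeps the prescribed mean speed under all small fluctuations of the utilities. Among homogeneous admissible laws, it alone keeps the gaps polynomially bounded. Each of the others allows, for large $n$, a hole of fixed size and exponentially small gaps.

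The negative results concern worst-case schedules, and we have not estimated the collapse time $t_0$. The model excludes speed limits, vanishing utilities and controllers with memory. Two questions remain open: the exact exponents in (4), and whether independent random fluctuations can also collapse a formation.
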